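\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\ux}{\underline x}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{\textbf{Dynamic Monopoly Pricing Without Trading Up:\\ Random Sales and a Folk Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A durable-goods monopolist whose buyer can leave for a positive outside option has no trading-up opportunities. With one variety, he earns the static monopoly profit in every equilibrium. We show that with two varieties this conclusion rests on deterministic pricing. Call the best static profit with one variety priced at zero the \emph{giveaway profit}. If small subsidies are feasible, every equilibrium yields at least this profit. Conversely, for every $\varepsilon>0$ there is a weakly open and dense set of compactly supported distributions of values and outside options for which a folk theorem holds: with patient players, every profit between the giveaway profit plus $\varepsilon$ and the static monopoly profit arises in equilibrium. Without an outside option, a seller of two varieties always secures half of the optimal market-clearing profit, but in suitable three-type markets with patient players he can be held to about two thirds of it.
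\end{abstract}

\newpage

\section{Introduction}

When does a monopolist lose from being unable to commit to future prices? For a single durable good, the answer goes back to \citet{Coase}. The seller is tempted to serve the buyers he has left behind, and buyers who foresee this refuse high prices \citep{FLT,GSW}.

More recent work suggests a simple test for when this logic stops. \citet{BP} show that if the buyer can end the game by taking a positive outside option, the seller charges the static monopoly price in the unique equilibrium. \citet{NS} study two durable varieties and identify the best static profit from market-clearing prices as a floor on equilibrium profit. \citet{BEL} draw these findings together. They trace price dynamics to \emph{trading-up opportunities}, that is, to buyers who can still be moved to an option they value more. Their principle is that when the static monopoly outcome leaves no such opportunities, the seller earns the static monopoly profit in every Perfect Bayesian Equilibrium (PBE).

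This paper shows that the test fails once there are two varieties and the seller may randomize, and it identifies the profit that is actually secure. We work in the setting most favorable to the test. A seller posts prices for two durable varieties over an infinite horizon. Prices may be slightly negative. The buyer privately knows her two values and a positive outside option that ends the game. In the static game every type buys or leaves for good, so \emph{no} price profile leaves a trading-up opportunity.

To fix ideas, recall why nobody waits when there is one variety. Among the types who wait, one will gain nothing over her outside option, so she should have left at once. This is the logic of \citet{Diamond}. With two varieties, each price profile may still leave some waiting type without a gain, but it need not be the same type. If the seller randomizes over which variety goes on sale, all of them expect a gain. They can then reject high prices together, and this makes the sales optimal for the seller.

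We derive three main results. \emph{First}, every PBE yields at least the \emph{giveaway profit}, the best static profit with one variety priced at zero (Proposition~\ref{p:floor}). If the seller's strategy is pure, it yields exactly the static monopoly profit (Proposition~\ref{p:pure}).

\emph{Second}, and most importantly, the giveaway profit is all that the seller can robustly count on (Proposition~\ref{p:folk}). Fix $\varepsilon>0$. For an open and dense set of compactly supported type distributions in the weak topology, every profit between the giveaway profit plus $\varepsilon$ and the static monopoly profit is a PBE profit once players are patient enough. The required patience depends on the distribution. Denseness holds even with the distribution of outside options held fixed, whereas our proof of openness uses a small mass of buyers with large outside options. The giveaway profit of a one-variety market is zero. Hence every such market is a limit of two-variety markets in which a patient seller can earn almost nothing.

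\emph{Third}, random sales also matter without an outside option (Proposition~\ref{p:noexit}). A seller of two varieties always secures half of the optimal market-clearing profit. But there are three-type markets in which, with patient players, he earns little more than two thirds of it. The market-clearing floor therefore does not hold for all distributions.

The paper adds to the literature on the limits of the Coase conjecture. The folk theorem of \citet{AD} starts from a Coasian equilibrium in the no-gap case and uses it to support high profits. Here the high profit is the easy part, and the task is to construct low-profit equilibria. \citet{HL} revisit the Board--Pycia model with an outside option that arrives over time, and \citet{Rhodes} revisits the Diamond paradox with consumers who buy several products. Our buyer has unit demand and a fixed type, so her option value of waiting comes only from the seller's strategy. In a one-dimensional model of data sales, \citet{Li} finds that menus make commitment irrelevant and obtains a folk theorem when the seller is restricted to one contract at a time. Our seller offers both varieties at once. \citet{Whitmeyer} studies many goods with additive values and no exit option. Finally, the formal model of \citet{BEL} has three states, and they discuss the outside option informally as an instance of their principle. We add it as a fourth state, so our results concern that principle and not the literal statement of their propositions.

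Section~\ref{s:setup} sets up the model and Section~\ref{s:analysis} contains the analysis. Section~\ref{s:example} gives an example. Section~\ref{s:noexit} removes the outside option, and Section~\ref{s:conclusion} concludes.

\section{Setup}\label{s:setup}

A monopolist with zero costs offers two durable varieties, $a$ and $b$, to a buyer with unit demand in periods $t=1,2,\dots$. Both are risk neutral and discount with factor $\delta\in(0,1)$. The buyer privately knows her values $v_a,v_b\ge0$ and her outside option $w>0$. Let $x_i=v_i-w$ be her \emph{net value} for variety $i$, normalized to be at most one. The type space is
\[
\Theta=\{\theta=(x_a,x_b,w): w>0,\ -w\le x_i\le1 \text{ for } i=a,b\}.
\]
A \emph{market} is a probability measure $F$ with compact support in $\Theta$. We write $\bar w(F)$ for the largest outside option in its support. The set $\M$ of markets carries the topology of weak convergence.

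\subsection{Prices, histories, and solution concept}

In each period the seller posts an \emph{offer} $p=(p_a,p_b)\in[\psi,1]^2$, where $\psi<0$ is fixed. The buyer then buys a variety $i$ and gets $v_i-p_i$, \emph{exits} and gets $w$, or \emph{waits}. Buying and exiting end the game. Waiting forever yields zero. We write $\one=(1,1)$ and compare offers coordinatewise.

A history is a sequence of offers after which the buyer has waited. Strategies are measurable and may be mixed. A PBE consists of strategies and of beliefs on $\supp F$ such that the seller and every type act optimally after every history. Beliefs do not respond to the seller's own moves. They follow Bayes' rule after every offer at which the buyer waits with positive probability. The seller's continuation profit is never negative, because he can post $\one$ forever.

\subsection{Static benchmarks}

A buyer is \emph{myopic} if she chooses optimally among buying $a$, buying $b$, and exiting. She then obtains $w+u(x,p)$, where
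\[
u(x,p)=\max\{0,\ x_a-p_a,\ x_b-p_b\}.
\]
All three choices are absorbing, so a myopic buyer leaves no trading-up opportunity at any offer.

For a finite measure $\nu$ on $\Theta$, let $\pi_\nu(p)$ be the profit from myopic buyers who break ties in the seller's favor. Let $\pi^-_\nu(p)$ be the profit when they break ties against him. Any profit in between results from mixing the two rules.

\begin{definition}[\textbf{Monopoly and giveaway profit}]
The static monopoly profit is $\pi^m(\nu)=\max_p\pi_\nu(p)$. The giveaway profit is
\[
\pi^0(\nu)=\max\{\pi_\nu(p):\min\{p_a,p_b\}=0\}.
\]
\end{definition}

A one-variety market corresponds to $x_a=x_b$ almost surely, and then $\pi^0=0$. We also let $\ux(\nu)$ be the minimum of $\max\{x_a,x_b\}$ on $\supp\nu$.

\section{Analysis}\label{s:analysis}

We first record some properties of static profit. We then ask what the seller can secure, and finally how low his profit can fall. All proofs are in the Appendix.

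\subsection{Static profit}

\begin{lemma}[\textbf{Static profit}]\label{l:static}
\begin{itemize}
\item[(i)] $\pi_\nu(p)$ is upper semicontinuous and $\pi^-_\nu(p)$ is lower semicontinuous in $(\nu,p)$.
\item[(ii)] $\pi^-_\nu(\lambda p)\ge\lambda\pi_\nu(p)$ for all $p\ge0$ and $\lambda\in(0,1)$.
\item[(iii)] $\pi_\nu(p)\le\pi^0(\nu)$ whenever $\min\{p_a,p_b\}\le0$.
\item[(iv)] $\pi^m$ and $\pi^0$ are continuous. For every $z\in[0,\pi^m(\nu)]$ there is an offer $p$ with $\pi^-_\nu(p)\le z\le\pi_\nu(p)$.
\end{itemize}
\end{lemma}

Part (ii) is the familiar observation that a proportional discount resolves ties in the seller's favor \citep[see][]{MP}.

\subsection{What the seller can secure}

The argument of \citet{BP} and \citet{NS} goes through when prices are predictable.

\begin{proposition}[\textbf{Deterministic pricing}]\label{p:pure}
For every market $F$ and every $\delta$, there is a PBE in which the seller's strategy is pure. Every such PBE yields the profit $\pi^m(F)$.
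\end{proposition}

For arbitrary strategies, a weaker bound survives.

\begin{proposition}[\textbf{Secure profit}]\label{p:floor}
For every market $F$ and every $\delta$, every PBE yields a profit of at least $\max\{\pi^0(F),\ux(F)\}$.
\end{proposition}

Intuitively, a small subsidy on $a$ is so attractive that no type who prefers $a$ will wait. Among types who all prefer $b$, the one with the lowest net value for $b$ gains nothing from any future sale. The usual unraveling then applies, and the seller can price $b$ as in the static game.

\subsection{Random sales}

Suppose the buyer expects next period's offer $P$ to be drawn from a lottery $\Lambda$, and plans to respond to it myopically. Her gain from waiting rather than exiting is
\[
g(\theta,\Lambda)=\delta\,\E_\Lambda u(x,P)-(1-\delta)w .
\]
A \emph{regime} is a triple $(\nu,z,\Lambda)$. Here $\nu\le F$ is a nonzero measure of remaining types, $z\ge0$ is a profit, and $\Lambda$ is a lottery over offers $p$ with $\pi^-_\nu(p)\le z\le\pi_\nu(p)$.

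\begin{definition}[\textbf{Self-enforcing regimes}]\label{d:regime}
Consider a family of regimes involving finitely many pairs $(\nu,z)$. It is self-enforcing with margin $\gamma>0$ if, for each such pair and each offer $p$ with $\pi^-_\nu(p)>z$, it contains a successor $(\nu',z',\Lambda')$, measurable in $p$, with $\nu'\le\nu$, $z'\le z$, and
\begin{itemize}
\item[(a)] $\E_{\Lambda'}P\le p-\gamma\one$;
\item[(b)] $g(\theta,\Lambda')\ge0$ for $\nu'$-almost all $\theta$, and $g(\theta,\Lambda')\le0$ for $(\nu-\nu')$-almost all $\theta$.
\end{itemize}
\end{definition}

Thus every tempting offer is followed by a sale that undercuts it on average, and the sale is held for the types who choose to wait for it.

\begin{lemma}[\textbf{Random sales}]\label{l:sales}
Suppose $(F,z,\Lambda)$ belongs to a self-enforcing family with margin $\gamma$, and $\delta\gamma>(1-\delta)(\bar w(F)+1-\psi)$. Then there is a PBE with profit $z$ in which the game ends in the first period.
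\end{lemma}

For $\varepsilon>0$, let $\M_\varepsilon$ be the set of markets $F$ for which there is $\bar\delta<1$ such that, for all $\delta\in[\bar\delta,1)$, every $z\in[\pi^0(F)+\varepsilon,\ \pi^m(F)]$ is a PBE profit. We can now state our main result.

\begin{proposition}[\textbf{Folk theorem}]\label{p:folk}
For every $\varepsilon>0$,
\begin{itemize}
\item[(i)] $\M_\varepsilon$ contains an open and dense subset of $\M$;
\item[(ii)] every market is a limit of markets in $\M_\varepsilon$ that share its distribution of outside options.
\end{itemize}
\end{proposition}

The result does not depend on atoms or on holes in the support. Markets with a positive continuous density on a convex support are dense in $\M$, so they are dense in the open set of part~(i). The result does not say, however, that any particular market, such as a uniform one, belongs to $\M_\varepsilon$.

To see the idea, fix a profit $z^*$ slightly above the giveaway profit and consider the offers that earn at least $z^*$. Choose finitely many offers along the lower boundary of their convex hull. A slight bunching of buyers turns these offers into strict local profit maxima, with dips in between. Every more profitable offer is then undercut by a lottery over them. Buyers who wait must also expect a gain. This is delicate at the two ends of the boundary, where one variety reaches its lowest price and its marginal buyers get nothing. We arrange that those buyers gain at the opposite end. This is the step that needs two varieties, and it completes part~(ii).

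A perturbation of the market destroys the seller's indifference among the sale offers. For part~(i), we show that exit restores it. When one sale becomes too profitable, it is made less likely, and a small group of buyers who were waiting for it leaves. A fixed point balances all sales at once.

Propositions~\ref{p:floor} and~\ref{p:folk} together identify the seller's robust guarantee.

\begin{corollary}[\textbf{Robust guarantee}]\label{c:robust}
The giveaway profit $\pi^0$ is the largest lower semicontinuous function on $\M$ that bounds all PBE profits from below for all $\delta$.
\end{corollary}

\section{Example}\label{s:example}

The following market has a common outside option and two nearly identical varieties.

\begin{example}[\textbf{Sales without trading up}]
Fix $w>0$ and $c\in(0,1/60)$. Let net values be distributed as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
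$(x_a,x_b)$ & $(10c,11c)$ & $(11c,10c)$ & $(30c,0)$ & $(0,30c)$ & $(1,1)$\\
probability & $0.3$ & $0.3$ & $0.1$ & $0.1$ & $0.2$\\
\bottomrule
\end{tabular}
\end{center}
Then $\pi^m=1/5$, but for $\delta$ close to one there is a PBE with profit $12c$.
\end{example}

The offers $(10c,30c)$ and $(30c,10c)$ each earn $12c$. To bound other offers, suppose by symmetry that $p_a\le p_b$. If $p_b\le11c$, profit is at most $11c$. Otherwise it is at most $12c$ for $p_a\le10c$, at most $9.6c$ for $p_a\in(10c,11c]$, and at most $12c$ for $p_a\in(11c,30c]$. It equals $p_a/5$ for $p_a>30c$. Hence an offer earns more than $12c$ only if both prices exceed $60c$.

The equal lottery over the two sale offers undercuts every such offer. It also gives every type an expected gain of at least $c/2$. For instance, type $(10c,11c)$ gains nothing when $a$ is on sale, but gains $c$ when $b$ is. For $\delta$ close to one all types are willing to wait, so this single regime is its own successor and Lemma~\ref{l:sales} applies.

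As $c\to0$, the market converges to a one-variety market in which the seller earns $1/5$. Along the sequence, his profit in our equilibrium converges to zero.

\section{Markets without an outside option}\label{s:noexit}

Now remove the exit option and set $w=0$, so that $F$ is a distribution of $x=v$ on $[0,1]^2$. This is the two-durables setting of \citet{NS} and \citet{BEL}, with no restriction on $F$. An offer \emph{clears the market} if $\max_i(v_i-p_i)\ge0$ on $\supp F$. Let $\bar\pi(F)$ be the largest value of $\pi_F$ among such offers.

\begin{proposition}[\textbf{Market clearing}]\label{p:noexit}
In the game without an outside option,
\begin{itemize}
\item[(i)] for every $F$ and $\delta$, every PBE yields at least $\max\{\pi^0(F),\ux(F)\}\ge\bar\pi(F)/2$;
\item[(ii)] for every $\varepsilon>0$ there is a distribution $F$ on three types, all with $v_b>0$, such that for all $\delta$ close to one some PBE yields at most $(2/3+\varepsilon)\bar\pi(F)$.
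\end{itemize}
\end{proposition}

In part~(ii), the seller is indifferent between selling $b$ cheaply to everybody and giving $a$ away while charging a high price for $b$. The first offer benefits the two high types and the second benefits the low type. A lottery over the two leads all three types to reject a more profitable market-clearing offer.

The distribution in part~(ii) has finite support. It therefore does not contradict the market-clearing floor for atomless distributions with convex support, and we make no claim about stationary equilibria.

\section{Conclusion}\label{s:conclusion}

With two durable varieties and an outside option, the absence of trading-up opportunities makes the static monopoly profit attainable without commitment. It does not make that profit secure. For a dense set of markets, and robustly so, patient buyers who expect random sales can hold the seller close to what he would earn by giving one variety away.

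Several questions remain open. We have not determined the robust guarantee with three or more varieties. Without an outside option, the exact share of the market-clearing profit that is always secure lies between one half and two thirds.

\begin{thebibliography}{99}
\bibitem[Ausubel and Deneckere(1989)]{AD} Ausubel, L.~M. and R.~J. Deneckere (1989). Reputation in bargaining and durable goods monopoly. \emph{Econometrica} 57, 511--531.
\bibitem[Board and Pycia(2014)]{BP} Board, S. and M. Pycia (2014). Outside options and the failure of the Coase conjecture. \emph{American Economic Review} 104, 656--671.
\bibitem[Buehler et~al.(2021)]{BEL} Buehler, S., N. Eschenbaum, and S. Lenhard (2021). Dynamic monopoly pricing with multiple varieties: Trading up. arXiv:2108.07146.
\bibitem[Coase(1972)]{Coase} Coase, R.~H. (1972). Durability and monopoly. \emph{Journal of Law and Economics} 15, 143--149.
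\bibitem[Diamond(1971)]{Diamond} Diamond, P.~A. (1971). A model of price adjustment. \emph{Journal of Economic Theory} 3, 156--168.
\bibitem[Fudenberg et~al.(1985)]{FLT} Fudenberg, D., D.~K. Levine, and J. Tirole (1985). Infinite-horizon models of bargaining with one-sided incomplete information. In A.~E. Roth (ed.), \emph{Game-Theoretic Models of Bargaining}. Cambridge University Press.
\bibitem[Glicksberg(1952)]{Glicksberg} Glicksberg, I.~L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.
\bibitem[Gul et~al.(1986)]{GSW} Gul, F., H. Sonnenschein, and R. Wilson (1986). Foundations of dynamic monopoly and the Coase conjecture. \emph{Journal of Economic Theory} 39, 155--190.
\bibitem[Hwang and Li(2013)]{HL} Hwang, I. and F. Li (2013). Coasian bargaining with an arriving outside option. PIER Working Paper 13-047.
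\bibitem[Li(2025)]{Li} Li, Z. (2025). Selling consumer data under limited commitment. arXiv:2507.13137.
\bibitem[Madar\'asz and Prat(2017)]{MP} Madar\'asz, K. and A. Prat (2017). Sellers with misspecified models. \emph{Review of Economic Studies} 84, 790--815.
\bibitem[Nava and Schiraldi(2019)]{NS} Nava, F. and P. Schiraldi (2019). Differentiated durable goods monopoly: A robust Coase conjecture. \emph{American Economic Review} 109, 1930--1968.
\bibitem[Rhodes(2015)]{Rhodes} Rhodes, A. (2015). Multiproduct retailing. \emph{Review of Economic Studies} 82, 360--390.
\bibitem[Whitmeyer(2026)]{Whitmeyer} Whitmeyer, M. (2026). More goods means more commitment. arXiv:2610.18581.
\end{thebibliography}

\newpage
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{l:static}}

Treat exit as an option with net value and price zero.

(i) The set of myopic choices has a closed graph in $(x,p)$. So the largest myopic payment is bounded and upper semicontinuous, and the smallest is bounded and lower semicontinuous. The portmanteau theorem gives the claim.

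(ii) Let option $i$ be optimal for a type at $p$, and option $j$ at $\lambda p$. Adding the two optimality conditions gives $(1-\lambda)(p_j-p_i)\ge0$.

(iii) If both prices are nonpositive, so is profit. If $p_a\le0<p_b$, every type for whom $b$ is optimal at $p$ also finds it optimal at $(0,p_b)$. The remaining case is symmetric.

(iv) By (iii), both maxima can be taken over compact sets of nonnegative offers that are closed under scaling by $\lambda\in(0,1)$. Upper semicontinuity follows from (i), and lower semicontinuity from (i) and (ii). Finally, the segment from $0$ to a monopoly offer is covered by the closed sets $\{\pi^-_\nu\le z\}$ and $\{\pi_\nu\ge z\}$. Both meet the segment, so they intersect on it. \qed

\subsection{Proof of Lemma~\ref{l:sales}}

Let $\bar x$ be the maximum of $\max\{0,x_a,x_b\}$ on $\supp F$. Define a \emph{terminal phase} in which the seller believes that he faces a type attaining $\bar x$ and always offers $\bar x\one$. In this phase the buyer is myopic and breaks ties in the seller's favor. Every type has continuation value $w$, so myopia is optimal. The seller earns $\bar x$, which is the most that a myopic buyer pays.

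Play starts in regime $(F,z,\Lambda)$. In any regime $(\nu,z,\Lambda)$, the seller's belief is proportional to $\nu$ and he draws his offer from $\Lambda$. We measure his profit with respect to $\nu$. Consider an arbitrary offer $p$.

If $\pi^-_\nu(p)\le z$, the buyer is myopic and breaks ties so that profit is $\min\{z,\pi_\nu(p)\}$. Waiting has probability zero and leads to the terminal phase, so this response is optimal. In particular, offers drawn from $\Lambda$ earn $z$, and the regime is worth $w+\E_\Lambda u(x,P)$ to each type.

If $\pi^-_\nu(p)>z$, waiting leads to the successor $(\nu',z',\Lambda')$. By (a), a type with $\max_i(x_i-p_i)\ge0$ has $\E_{\Lambda'}u(x,P)\ge u(x,p)+\gamma$. By the condition on $\delta$, she strictly prefers waiting to every other action. All other types prefer exiting to buying. They wait if $g(\theta,\Lambda')>0$, exit if $g(\theta,\Lambda')<0$, and otherwise wait with probability $d\nu'/d\nu$. By (b), Bayes' rule yields $\nu'$. Nobody buys, and the seller earns $\delta z'\le z$.

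No player has a profitable one-shot deviation. Payoffs are bounded and discounted, so this is a PBE. \qed

\subsection{Proof of Proposition~\ref{p:pure}}

The regime consisting of $F$, $\pi^m(F)$ and a monopoly offer needs no successor, so it is self-enforcing with any margin. Lemma~\ref{l:sales} then gives a PBE with a pure seller strategy.

Now fix any PBE with a pure seller strategy, and let $w_0>0$ be the smallest outside option in $\supp F$. The \emph{depth} of an offer $p$ at a history is the minimum of $\max_i(x_i-p_i)$ on the support of the belief. Let $D$ be the larger of zero and the supremum of the depths of equilibrium offers over all histories.

Suppose the buyer waits with positive probability after an offer $p$ of depth $d$. Subsequent offers are deterministic. Exit is worth at least $w_0$, so there is a last date reached with positive probability. Let $p'$ be the offer at that date. Almost every type present then satisfies $\delta(w+u(x,p'))\ge w+u(x,p)$. Hence
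\begin{equation}\label{e:depth}
\delta D\ge\max\{d,0\}+(1-\delta)w_0 .
\end{equation}

If $D>0$, take an equilibrium offer $p$ of depth above $\delta D$. For small $\tau>0$, the offer $(1-\tau)p+\tau\one$ also has depth above $\delta D$. By \eqref{e:depth}, almost every type buys at both offers. As in Lemma~\ref{l:static}(ii), a type who pays $r$ at the first pays at least $(1-\tau)r+\tau$ at the second. Since $r<1$, this is a profitable deviation. Thus $D=0$, and by \eqref{e:depth} nobody waits after any offer. Profit is therefore at most $\pi^m(F)$, and by Lemma~\ref{l:static}(ii) at least $\lambda\pi^m(F)$ for every $\lambda<1$. \qed

\subsection{Proof of Proposition~\ref{p:floor}}

The proof uses only $w\ge0$ and applies unchanged to the game of Section~\ref{s:noexit}. Fix a PBE. Let $\beta_h$ and $\Pi(h)$ be the belief and the continuation profit at history $h$.

\textbf{Step 1: $\Pi(h)\ge\ux(\beta_h)$ for all $h$.} This is the bootstrapping argument of \citet{FLT}, in the surplus form also used by \citet[Lemma 3.1]{Whitmeyer}. Suppose $D=\sup_h[\ux(\beta_h)-\Pi(h)]>0$. Then there are a history $h$ and a number $r$ with $0\le\Pi(h)<r<\ux(\beta_h)-\delta D$. Let the seller offer $r\one$ at $h$. If nobody waits, everybody buys and the deviation is profitable. So the buyer waits with positive probability.

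Let $V$ be the mean of $\max_iv_i$ among those who wait, and let $\Pi'$ be the continuation profit. Then $V\ge\ux(\beta_h)$ and $\Pi'\ge\ux(\beta_h)-D$. Total continuation surplus is at most $V$, so waiting requires $\delta(V-\Pi')\ge V-r$. This gives $r\ge(1-\delta)V+\delta\Pi'\ge\ux(\beta_h)-\delta D$, a contradiction.

\textbf{Step 2: large enough subsidies stop all waiting.} Call $r$ a \emph{transaction price} if, at some history, some optimal offer leads with positive probability to an immediate sale at price $r$. Let $\sigma\ge0$ be the smallest number such that all transaction prices are at least $-\sigma$. From any history on, sales almost surely occur at transaction prices.

We claim that nobody waits after an offer with $\min\{p_a,p_b\}<-\delta\sigma$. Say $p_a<-\delta\sigma$, and suppose waiting has positive probability and leads to the belief $\beta$. Both $\delta w$ and $\delta(v_a+\sigma)$ are strictly below $\max\{w,v_a-p_a\}$, which is positive. So $\beta$-almost every type must, with positive probability, later buy $b$ at a price $r\ge-\sigma$ with
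\begin{equation}\label{e:wait}
\delta(v_b-r)\ge\max\{w,\ v_a-p_a\}.
\end{equation}
In particular, $v_b>v_a$ almost surely under $\beta$.

Let $\xi$ be the essential infimum of $x_b$ under $\beta$. Later beliefs are almost surely absolutely continuous with respect to $\beta$. Under such a belief, an offer with price $r$ for $b$ gives each type at least $v_b-r$. Her total surplus is at most $\max\{v_b,w\}\le v_b+\max\{0,-\xi\}$. The offer therefore earns at most $r+\max\{0,-\xi\}$. An optimal offer earns at least $\max\{0,\xi\}$ by Step~1, so it has $r\ge\xi$.

The right side of \eqref{e:wait} is at least $\delta w+(1-\delta)|p_a|$. Hence $\delta(x_b-\xi)\ge(1-\delta)|p_a|>0$ for $\beta$-almost every type. This contradicts the definition of $\xi$ and proves the claim.

\textbf{Step 3: $\sigma=0$.} Otherwise some optimal offer $p$ sells, say, $a$ at $p_a<-\delta\sigma$ with probability $\alpha>0$. Nobody waits and profit is nonnegative, so $p_b>0$. Raise $p_a$ by a small $\tau$ and lower $p_b$ by $\alpha\tau/2$. Still nobody waits. Former buyers of $b$ now strictly prefer $b$, former buyers of $a$ pay at least $\tau$ more, and those who exited pay at least zero. Profit rises, a contradiction.

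\textbf{Step 4.} Suppose $\pi^0(F)>0$ is attained at $(0,p_b)$, the other case being symmetric. By Steps 2 and 3, nobody waits after $(-\tau,p_b-2\tau)$ for small $\tau>0$. This offer earns at least $\pi^0(F)-2\tau$. Let $\tau\to0$. \qed

\subsection{Proof of Proposition~\ref{p:folk}}

Fix $F$ and $\varepsilon$. If $\pi^m(F)<\pi^0(F)+\varepsilon$, the same holds near $F$, so a neighborhood of $F$ lies in $\M_\varepsilon$. Assume from now on that $\pi^m(F)\ge\pi^0(F)+\varepsilon$.

A \emph{chain} is a list of offers $Q_k=(a_k,b_k)$, $k=0,\dots,K$, with $K\ge1$,
\[
0<a_0<\dots<a_K<1,\qquad 1>b_0>\dots>b_K>0,
\]
each of which is an extreme point of $C=\conv\{Q_0,\dots,Q_K\}+\mathbb R^2_+$. Its \emph{cells} are the intervals $[a_k,a_{k+1})$ and $[b_k,b_{k-1})$, where $a_{K+1}=b_{-1}=1$. Put
\[
\rho=\min\{a_0,b_K\},\qquad e(x)=\max\{x_a-a_0,\ x_b-b_K\}.
\]
For an offer $q$ with $q_a>a_0$, let $(q_a,y(q))$ be the boundary point of $C$ with first coordinate $q_a$.

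\begin{lemma}[\textbf{Bunching}]\label{l:bunch}
Every neighborhood of $F$ contains a market $G$, with the same distribution of $w$, for which there are a positive number $z^*<\pi^0(F)+\varepsilon/4$, a chain, a finite set $A$ of offers, and numbers $\mu,s>0$ such that:
\begin{itemize}
\item[(B1)] $\pi_G(Q_k)=z^*$ for all $k$. Every other offer that lies outside $\inte C$, or close enough to some $Q_k$, has $\pi_G<z^*$.
\item[(B2)] $e(x)\notin[0,s)$ almost surely under $G$.
\item[(B3)] Each of the net value profiles $(a_k+s,0)$ and $(0,b_k+s)$ has probability at least $\mu$. The number $(2K+2)\mu$ can be taken as small as desired.
\item[(B4)] $\pi^-_G(q)>z^*$ for all $q\in A$. Every offer $p$ with $\pi_G(p)\ge z^*+\varepsilon/2$ strictly exceeds some $q\in A$ in both coordinates.
\item[(B5)] $s<\rho$, and all cells have length at least $4s$. For all $q\in A$ and all $k$, we have $|q_a-a_k|>2s$, and $y(q)>b_k+2s$ if $a_k>q_a$.
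\end{itemize}
\end{lemma}

\begin{proof}
\emph{Smoothing.} Fix a small $\zeta\in(0,\varepsilon/24)$. We leave $w$ unchanged throughout. With probability $1-2\zeta$, replace $x$ by $(1-\zeta)x+\zeta X$, where $X$ is independent and has a smooth density with compact support in $(0,1)^2$. Call these types \emph{regular}. With probability $\zeta$ each, replace $x$ by $(Y,0)$ or $(0,Y)$, where $Y$ is uniform on $[0,1]$. Call these types \emph{loyal} to $a$ or to $b$.

Let $\pi$ be the static profit of the resulting market on $[0,1]^2$. Regular demand for each variety is the convolution of a smooth density with the indicator of a cone. Loyal types contribute $\zeta p_a(1-p_a)+\zeta p_b(1-p_b)$. So $\pi$ is smooth. Let $\chi$ bound the operator norm of its Hessian. Regular net values are bounded away from one, so slightly lowering a price that equals one strictly raises $\pi$.

For small $\zeta$, the giveaway profit of this market is below $\pi^0(F)+\varepsilon/8$ and its monopoly profit is above $\pi^0(F)+\varepsilon/4$. By Sard's theorem, choose a regular value $z^*$ of $\pi$ strictly between these two bounds.

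\emph{The chain.} The set $Z=\{p\in[0,1]^2:\pi(p)\ge z^*\}$ is nonempty and compact, and its elements are strictly positive. Let $\hat C=\conv Z+\mathbb R^2_+$. By continuity, $\pi\le z^*$ outside $\inte\hat C$. The extreme points of $\hat C$ are minimal elements of $Z$, so they lie in $(0,1)^2$ and earn exactly $z^*$. There are at least two of them. Indeed, $\nabla\pi\ne0$ at an extreme point, so $Z$ is not contained in the quadrant above it.

The boundary of $\hat C$ thus consists of a vertical ray, a strictly decreasing convex arc, and a horizontal ray. The two ends of the arc will be $Q_0$ and $Q_K$, which determines $\rho$. Fix $h>0$ with $\chi h<\zeta\rho$. Choose the chain among the extreme points so that consecutive offers either span a straight segment of the arc or are at most $h$ apart. For this it suffices to take, in arc length, a finite $h/4$-net of the extreme points and the endpoints of all maximal segments longer than $h/4$.

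For $r\in[a_0,1]$, let $\lceil r\rceil$ be the smallest element of $\{a_0,\dots,a_K,1\}$ that is at least $r$, and put $\ell_a(r)=\zeta r(\lceil r\rceil-r)$. Put $\ell_a(r)=0$ for $r<a_0$, and define $\ell_b$ likewise. We claim that
\begin{equation}\label{e:dip}
\pi(p)-\tfrac12\ell_a(p_a)-\tfrac12\ell_b(p_b)<z^*
\quad\text{for all } p\in[0,1]^2\setminus(\inte C\cup\{Q_0,\dots,Q_K\}).
\end{equation}
Only $p\in Z$ needs an argument. Since the $Q_k$ are minimal in $Z$, such a $p$ lies on one of the two rays or in a triangle with corners $Q_k$, $Q_{k+1}$ and $(a_k,b_{k+1})$. The last corner is not in $Z$.

If $p$ is on a ray, then $\pi(p)=z^*$. Its free coordinate is below one, since lowering it would otherwise give $\pi>z^*$ on the ray. So one of the losses is positive. If $p$ is in a triangle and $Q_k,Q_{k+1}$ span a segment of the arc, then $p$ is in the interior of that segment. So $\pi(p)=z^*$ and $\ell_a(p_a)>0$.

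In the remaining case, $Q_k$ and $Q_{k+1}$ are at most $h$ apart. Let $P$ be a random corner of the triangle with mean $p$. Taylor's theorem gives
\[
\pi(p)\le\E\pi(P)+\tfrac{\chi}{2}(\operatorname{Var}P_a+\operatorname{Var}P_b),\qquad \E\pi(P)\le z^*.
\]
Here $\operatorname{Var}P_a=(p_a-a_k)(a_{k+1}-p_a)\le h(\lceil p_a\rceil-p_a)$. So $\chi\operatorname{Var}P_a\le\ell_a(p_a)$, strictly if $a_k<p_a<a_{k+1}$. The same holds for $b$. Since $p$ is not a corner, one inequality is strict, and \eqref{e:dip} follows.

\emph{The set $A$.} Each point of the compact set $\{\pi\ge z^*+\varepsilon/4\}$ strictly exceeds an offer $q$ with $\pi(q)>z^*+\varepsilon/8$ and $q_a\notin\{a_0,\dots,a_K\}$. Finitely many such offers suffice. Let them form $A$. They lie in $\inte\hat C$, so $q_a>a_0$.

\emph{The market $G$.} Choose $\mu>0$, as small as desired, such that $4\mu/\zeta$ is at most the length of every cell. Then take $s>0$ small enough for (B5) and for the estimates below. Modify the smooth market as follows.
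\begin{itemize}
\item Of the $a$-loyal types in $[a_k,a_{k+1})$ with $k\ge1$, move mass $\mu$ to $(a_k+s,0)$ and the rest to $(a_k,0)$. Of those in $[a_0,a_1)$, set mass $2\mu$ aside and move the rest to $(a_0+s,0)$. Treat $b$-loyal types symmetrically, with $b_K$ in the role of $a_0$.
\item Of the mass $4\mu$ set aside, move $\mu$ to $(a_0,b_K+s)$, $\mu$ to $(a_0+s,b_K)$, and $2\mu$ to $(0,0)$. Call the first two groups \emph{flexible}.
\item For regular types with $e(x)\in[0,s)$, raise $x_a$ to $a_0+s$ if $x_a\ge a_0$, and raise $x_b$ to $b_K+s$ if $x_b\ge b_K$.
\end{itemize}
Let $G$ be the result. Properties (B2) and (B3) hold by construction. Write $o(1)$ for terms that vanish uniformly in $p$ as $s\to0$. The regular types that were moved have mass $o(1)$. So $G$ is as close to $F$ as desired when $\zeta$ and $s$ are small, and in particular $\pi^0(G)<\pi^0(F)+\varepsilon/8<z^*$. By Lemma~\ref{l:static}(iii), this settles all offers with a nonpositive price. At positive prices, $\pi_G$ and $\pi^-_G$ are within $3\zeta<\varepsilon/8$ of $\pi$, which gives (B4).

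For (B1), distinguish three kinds of positive offers.

\emph{Case 1: $p_a\le a_0+s$ and $p_b\le b_K+s$.} The flexible types pay at most $2\mu(p_a+p_b)$, which is the revenue lost on the mass set aside. So $\pi_G(p)\le\pi(p)+o(1)$. The box $[0,a_0]\times[0,b_K]$ does not meet $Z$. Hence $\pi_G(p)<z^*$ for small $s$.

\emph{Case 2: $p_a\in(a_0,a_0+s]$ and $p_b>b_K+s$, or symmetrically.} Only one flexible group buys, so $\pi_G(p)\le\pi(p)-\rho\mu+o(1)$. Also $\pi(p)\le z^*+o(1)$, because $\pi\le z^*$ on the line $p_a=a_0$. Again $\pi_G(p)<z^*$ for small $s$.

\emph{Case 3: all other positive offers, including the $Q_k$.} Regular types behave as before. If $p_a\le a_0$, both flexible groups buy $a$ and exactly replace the $a$-loyal mass set aside. If $p_a>a_0+s$, they do not buy $a$, and revenue from $a$-loyal types falls by $\ell_a(p_a)$. The exception is $p_a\in(a_k,a_k+s]$ with $k\ge1$, where it falls by $\ell_a(p_a)-\mu p_a\ge\ell_a(p_a)/2$. The same holds for $b$. Hence $\pi_G(Q_k)=z^*$ and
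\[
\pi_G(p)\le\pi(p)-\tfrac12\ell_a(p_a)-\tfrac12\ell_b(p_b).
\]

With \eqref{e:dip}, the three cases prove (B1) outside $\inte C$. An offer in $\inte C$ near $Q_k$ exceeds $Q_k$ in some coordinate. If it belongs to Case~3, the loss in that coordinate is bounded away from zero while $\pi$ is close to $z^*$. This completes (B1).
\end{proof}

Take $G$ as in Lemma~\ref{l:bunch}. All markets $F'$ considered below can be kept so close to $F$ that $\pi^0(F')+\varepsilon>z^*+\varepsilon/2$.

\textbf{Step 1: undercutting lotteries.} For $\gamma\in(0,1/2)$, let
\[
N=\{p\in[\psi,1]^2: p-3\gamma\one\notin\inte C\}.
\]
For small $\gamma$, the $Q_k$ are the only offers in this compact set with $\pi_G\ge z^*$. Otherwise, as $\gamma\to0$, other such offers would accumulate at an offer outside $\inte C$ with $\pi_G\ge z^*$. That offer would be some $Q_k$, contradicting (B1). By (B4) and compactness, we can also take $\gamma$ so small that
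\begin{equation}\label{e:cover}
\pi_G(p)\ge z^*+\varepsilon/2\quad\Longrightarrow\quad p_i>q_i+3\gamma\ \ (i=a,b)\ \text{ for some } q\in A .
\end{equation}
Fix this $\gamma$, and fix a positive $\eta<\min\{\gamma,s/4\}$. Let $B_k\subset N$ be the closed square of offers within $\eta$ of $Q_k$ in each coordinate. All prices in $B_k$ exceed $\rho/2$.

Let lotteries $\Lambda_k$ on $B_k$ be given. For each offer $p\notin N$, some lottery over the $Q_k$ has mean at most $p-3\gamma\one$, and it can be chosen measurably in $p$. Mix it with weight $\gamma$ with the uniform lottery over the $Q_k$, and then replace each $Q_k$ by $\Lambda_k$. The resulting lottery $\Lambda^p$ satisfies
\begin{equation}\label{e:undercut}
\E_{\Lambda^p}P\le p-\gamma\one,\qquad\text{and each $\Lambda_k$ has weight at least } \gamma/(K+1).
\end{equation}

\textbf{Step 2: proof of part (ii).} Let $\Lambda_k$ be the point mass at $Q_k$, and let $\nu$ be the restriction of $G$ to $\{e(x)\ge s\}$. By (B2), almost all other types have $e(x)<0$. They buy at no $Q_k$ and prefer exiting to waiting for $\Lambda^p$. Types in $\nu$ gain at least $s$ at $Q_0$ or $Q_K$, so they prefer to wait when $\delta$ is close to one. Moreover $\pi_\nu(Q_k)=z^*$. We also have $\pi_\nu\le z^*$ on $N$, because $\pi_\nu\le\pi_G$ at nonnegative offers and Lemma~\ref{l:static}(iii) covers the rest.

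For $z_0\in[z^*,\pi^m(G)]$, Lemma~\ref{l:static}(iv) gives an initial regime with measure $G$ and profit $z_0$. Every offer that needs a successor, at $(G,z_0)$ or at $(\nu,z^*)$, lies outside $N$. Give it the successor $(\nu,z^*,\Lambda^p)$. By Lemma~\ref{l:sales}, $G\in\M_\varepsilon$. This proves part~(ii).

\textbf{Step 3: balancing groups.} Let $N'=N\setminus\bigcup_k\inte B_k$. Choose $\Delta>0$ so small that $z=z^*-\Delta$ satisfies
\begin{equation}\label{e:Delta}
\max_{N'}\pi_G<z,\qquad \Delta<\rho\mu/2,\qquad \pi^-_G(q)-4\Delta/\rho>z\ \text{ for all } q\in A .
\end{equation}
By (B3), we can select mass $\mu$ at $(a_k+s,0)$, called \emph{$a$-group $k$}, and mass $\mu$ at $(0,b_k+s)$, called \emph{$b$-group $k$}. Give the $b$-groups $K,\dots,0$ the ranks $1,\dots,K+1$, and the $a$-groups $0,\dots,K$ the ranks $K+2,\dots,2K+2$. Fix $R$ with
\[
R>2(K+1),\qquad Rs>4(\bar w(G)+1).
\]
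Obtain $F^*$ from $G$ by giving the group of rank $r$ the outside option $R^{2r+1}$, with net values unchanged. Static profits are unaffected. By (B3), $F^*$ is as close to $F$ as desired. We show that a neighborhood of $F^*$ lies in $\M_\varepsilon$, which proves part~(i).

\textbf{Step 4: a fixed point.} Fix $q\in A$. By (B1) and (B4), $q\in\inte C$. Let $j$ be the largest index with $a_j<q_a$. \emph{Assign} to index $k$ its $a$-group if $k\le j$ and its $b$-group if $k>j$. Let $r(k)$ be the rank of the assigned group. For a market $F'$, consider the variables
\[
\varphi\in\{\varphi\in L^\infty(F'):0\le\varphi\le1\},\qquad
t_k\in[R^{2r(k)},R^{2r(k)+2}],\qquad y\in[y(q),q_b],
\]
together with lotteries $\Lambda_k$ on $B_k$. Put $\nu=\varphi F'$, $W_k=\max_{B_k}\pi_\nu$, and $\hat q=(q_a,y)$. Let $\Lambda$ put weight $t_k(1-\delta)/\delta$ on each $\Lambda_k$ and the remaining weight $\lambda$ on $\hat q$. We only consider $\delta$ so close to one that $t_k(1-\delta)/\delta\le\gamma/(K+1)$ on the whole range of every $t_k$. Then $\lambda\ge1-\gamma$, and
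\begin{equation}\label{e:gain}
\frac{g(\theta,\Lambda)}{1-\delta}=\sum_kt_k\,\E_{\Lambda_k}u(x,P)+\frac{\delta\lambda}{1-\delta}\,u(x,\hat q)-w .
\end{equation}

Define a correspondence that updates the variables as follows.
\begin{itemize}
\item The new $\varphi$ maximizes $\int g(\theta,\Lambda)\varphi\,dF'$.
\item The new $\Lambda_k$ is any lottery on the maximizers of $\pi_\nu$ in $B_k$.
\item The new $t_k$ is minimal if $W_k>z$, maximal if $W_k<z$, and otherwise arbitrary.
\item The new $y$ is minimal if $\pi^-_\nu(\hat q)>z$, maximal if $\pi_\nu(\hat q)<z$, and otherwise arbitrary.
\end{itemize}
With the weak$^*$ topologies, the domain is a compact convex subset of a locally convex Hausdorff space. The objective in the first item is jointly continuous. The function $\pi_\nu(p)$ is upper semicontinuous in $(\varphi,p)$ and continuous in $\varphi$ for fixed $p$. Hence $W_k$ is continuous and the set of maximizers has a closed graph. The strict inequalities in the last item define open sets by Lemma~\ref{l:static}(i). So the correspondence has a closed graph and nonempty convex values. By the theorem of \citet{Glicksberg}, such a correspondence has a fixed point.

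\textbf{Step 5: the seller is indifferent at the fixed point.} We claim that for all $F'$ close enough to $F^*$ and all $\delta$ close enough to one, every fixed point satisfies
\begin{equation}\label{e:ties}
W_k=z\ \text{ for all } k,\qquad \max_{N'}\pi_\nu<z,\qquad \pi^-_\nu(\hat q)\le z\le\pi_\nu(\hat q).
\end{equation}
It suffices to take $F_n\to F^*$, $\delta_n\to1$ and associated fixed points, and to establish \eqref{e:ties} along a subsequence. The measures $\nu_n\le F_n$ are tight. So we may assume that $\nu_n\to\nu^*\le F^*$ weakly, that each $W_k^n$ converges to some $W_k^*$, and that the sign of $W_k^n-z$ does not depend on $n$.

We first determine who waits. A type with $e(x)>3s/4$ and $w<\bar w(G)+1$ gains more than $s/2$ throughout $B_0$ or throughout $B_K$. Since all $t_k\ge R^2$, she has $g>0$.

Call a type \emph{close} to a group if each net value differs from the group's by less than $s/4$ and her outside option differs from the group's by a factor of less than two. By (B5), a type close to $a$-group $k$ gains more than $s/2$ on $B_k$ and nothing on $B_i$ for $i>k$. A type close to $b$-group $k$ gains more than $s/2$ on $B_k$ and nothing on $B_i$ for $i<k$. No gain exceeds one. Equation \eqref{e:gain} now implies the following.
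\begin{itemize}
\item A type close to an unassigned $a$-group gains at least $2s$ at $\hat q$. So $g>0$ for large $n$.
\item A type close to an unassigned $b$-group $k$ has $w<2R^{2K+3}$, while $t_k\ge R^{2K+4}$. So $g>0$.
\item A type close to the group assigned to $k$ gains nothing at $\hat q$, by (B5). Apart from $B_k$, she gains only on squares $B_i$ with $r(i)<r(k)$, and for these $t_i\le R^{2r(k)}$. If $t_k$ is minimal, the sum in \eqref{e:gain} is at most $(K+1)R^{2r(k)}<w$, so $g<0$. If $t_k$ is maximal, the sum exceeds $R^{2r(k)+2}s/2>w$, so $g>0$.
\end{itemize}
These statements concern open sets of types, and an open set that is null along a weakly convergent sequence is null in the limit. With (B2), it follows that $F^*-\nu^*$ consists only of types with $e(x)<0$ and of members of assigned groups. The group assigned to $k$ belongs entirely to $F^*-\nu^*$ if $W_k^n>z$, and entirely to $\nu^*$ if $W_k^n<z$.

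Consider $k\le j$, and let $E_k$ be the mass of $a$-groups $k,\dots,j$ in $F^*-\nu^*$. These are exactly the assigned groups that buy at offers in $B_k$. Types with $e(x)<0$ do not buy at $Q_k$. Hence $\pi_{\nu^*}(Q_k)=z^*-a_kE_k$, and $\pi_{\nu^*}\le z^*-(a_k-\eta)E_k$ on $B_k$. Lemma~\ref{l:static}(i) and (ii) give
\begin{equation}\label{e:sandwich}
z^*-a_kE_k\ \le\ W_k^*\ \le\ z^*-(a_k-\eta)E_k .
\end{equation}
If $W_k^n>z$, then $E_k\ge\mu$, so $W_k^*\le z^*-\rho\mu/2<z$. This is impossible. If $W_k^n=z$, then $E_k\le\Delta/(a_k-\eta)$. Finally, suppose $W_k^n<z$. No group $i$ with $W_i^n<z$ contributes to $E_k$. So either $E_k=0$, or $E_k=E_i$ for some $i\in\{k+1,\dots,j\}$ with $W_i^n=z$. Since $a_k<a_i-\eta$, we get $a_kE_k<\Delta$ in both cases. Then \eqref{e:sandwich} gives $W_k^*>z$, which is again impossible. Thus $W_k^n=z$ for all $k\le j$. The same argument, with $b$-groups $j+1,\dots,k$, applies to $k>j$. It also follows that the assigned groups have total mass at most $4\Delta/\rho$ in $F^*-\nu^*$.

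The set $N'$ contains all offers with a zero price. By $\nu^*\le F^*$, Lemma~\ref{l:static}(iii) and \eqref{e:Delta}, we have $\max_{N'}\pi_{\nu^*}<z$. The second part of \eqref{e:ties} follows for large $n$.

For the third part, suppose first that $\pi^-_{\nu_n}(\hat q)>z$. Then $\hat q=(q_a,y(q))$, which lies in $N'$, contradicting the second part. Suppose next that $\pi_{\nu_n}(\hat q)<z$. Then $\hat q=q$. Types with $e(x)<0$ do not buy at $q$, so $\pi^-_{\nu^*}(q)\ge\pi^-_G(q)-4\Delta/\rho>z$. By lower semicontinuity, this is a contradiction for large $n$. The claim is proved.

\textbf{Step 6: proof of part (i).} Choose a neighborhood of $F^*$ in which Step~5 applies to every $q\in A$, and in which \eqref{e:cover} holds with $F'$ in place of $G$. The latter is possible by Lemma~\ref{l:static}(i), since the offers that violate the conclusion of \eqref{e:cover} form a compact set. Take $F'$ in this neighborhood, $\delta$ close to one, and one fixed point for each $q\in A$. By \eqref{e:ties}, each fixed point defines a regime $(\nu,z,\Lambda)$.

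Let $z_0\in[\pi^0(F')+\varepsilon,\pi^m(F')]$, and take an initial regime with measure $F'$ and profit $z_0$ from Lemma~\ref{l:static}(iv). An offer $p$ with $\pi^-_{F'}(p)>z_0$ exceeds $q+3\gamma\one$ for some $q\in A$. Let its successor be the regime $(\nu,z,\Lambda)$ of the first such $q$. Condition (a) of Definition~\ref{d:regime} holds because $\E_\Lambda P\le q+\gamma\one$. Condition (b) holds by the choice of $\varphi$.

At $(\nu,z)$, an offer with $\pi^-_\nu(p)>z$ lies outside $N$ by \eqref{e:ties}. Let its successor be $(\nu,z,\Lambda^p)$, built from the lotteries $\Lambda_k$ of the fixed point. This is a regime because all $W_k$ equal $z$, and (a) holds by \eqref{e:undercut}.

It remains to check (b). Take a type with $g(\theta,\Lambda)\ge0$, as $\nu$-almost all types have. If $u(x,\hat q)=0$, then $g(\theta,\Lambda^p)\ge g(\theta,\Lambda)$, because $\Lambda^p$ puts at least as much weight on every $\Lambda_k$. Suppose instead that $u(x,\hat q)>0$. By \eqref{e:ties} and (B5), $\hat q\notin N$, so $e(x)>3\gamma$. The type gains at least $2\gamma$ throughout $B_0$ or throughout $B_K$. Therefore
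\[
g(\theta,\Lambda^p)\ge\frac{2\delta\gamma^2}{K+1}-(1-\delta)\bar w(F'),
\]
which is positive for $\delta$ close to one.

The family is thus self-enforcing with margin $\gamma$. None of the requirements on $\delta$ depends on $z_0$, so Lemma~\ref{l:sales} gives $F'\in\M_\varepsilon$. \qed

\subsection{Proof of Corollary~\ref{c:robust}}

The function $\pi^0$ is a continuous lower bound by Lemma~\ref{l:static} and Proposition~\ref{p:floor}. Each $F'\in\M_\varepsilon$ has, for some $\delta$, a PBE with profit at most $\pi^0(F')+\varepsilon$. If $\pi^m(F')<\pi^0(F')+\varepsilon$, this follows from Proposition~\ref{p:pure}. So any lower bound is at most $\pi^0+\varepsilon$ on a dense set. If it is lower semicontinuous, it is at most $\pi^0+\varepsilon$ everywhere. Let $\varepsilon\to0$. \qed

\subsection{Proof of Proposition~\ref{p:noexit}}

(i) The proof of Proposition~\ref{p:floor} gives the bound $\max\{\pi^0(F),\ux(F)\}$. Let $\bar p$ attain $\bar\pi(F)$, and let $r$ be its lower price. Market clearing implies $r\le\ux(F)$. If $r\le0$, then $\bar\pi(F)\le\pi^0(F)$. Otherwise $\bar\pi(F)-r=\pi_F(\bar p-r\one)\le\pi^0(F)$. In both cases $\bar\pi(F)\le\pi^0(F)+\ux(F)$.

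(ii) Fix $l\in(0,1/10]$ and put $k=1-l$. The types are $L=(l/2,l)$, $M=(0,k)$ and $H=(0,1)$, with probabilities
\[
f_H=l,\qquad f_M=\frac{l^2}{2k},\qquad f_L=k-f_M .
\]
Note that $(f_M+f_H)k=l-l^2/2$. The offer $(l/2,k)$ clears the market, so $\bar\pi(F)/l\ge f_L/2+1-l/2$. This tends to $3/2$ as $l\to0$. It therefore suffices to construct a PBE with profit $l$ for all $\delta$ close to one.

Play moves among the following phases, where $\lambda\in[0,1]$, and starts in $LMH(1)$. Profits are measured with the prior masses of the types present.
\begin{center}
\begin{tabular}{llll}
\toprule
Phase & Types present & Seller's offer & Profit\\
\midrule
$LMH(\lambda)$ & all & $(1,l)$ w.p.\ $\lambda$, else $(0,1)$ & $l$\\
$MH(\lambda)$ & $M$, half of $H$ & $(1,k)$ w.p.\ $\lambda$, else $(0,1)$ & $l/2$\\
$LM$ & $L$, $M$ & $(1,l)$ & $kl$\\
$L$, $M$ or $H$ & that type & $(1,v_b)$ & mass $\times\,v_b$\\
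\bottomrule
\end{tabular}
\end{center}

An offer is \emph{acceptable} to a type if $\max_i(v_i-p_i)\ge0$. It \emph{clears} a phase if it is acceptable to all types present. Every offer is acceptable to $H$, and the offers in the table clear their phases. After a clearing offer, each type to whom it is acceptable buys and breaks ties in the seller's favor. Waiting then leads to phase $H$, which is worth zero to all types. Hence the value of a phase to any type is her expected surplus $u$ from the offer in the table. Types absent from a phase best respond to these values.

We now specify the responses to all other offers and check that no offer beats the profit in the table. All types prefer $b$, so nobody pays more than $p_b$. In phases $L$ and $M$, the type present waits after a non-clearing offer and the phase repeats. The table is clearly optimal in all one-type phases.

\textbf{Phase $LM$.} An offer with $p_b\le l$ earns at most $kl$. Suppose $p_b>l$ and $p_a\le l/2$. Then $L$ buys $a$. If the offer is unacceptable to $M$, she waits and phase $M$ follows. Profit is at most $f_Ll/2+l^2/2\le kl$.

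Suppose $p_b>l$ and $p_a>l/2$. If $k-p_b\le\delta(k-l)$, both types wait and the phase repeats. Otherwise $M$ buys and phase $L$ follows. Profit is then at most $\delta kl+(1-\delta)f_Mk\le kl$.

\textbf{Phase $MH(\lambda)$.} A clearing offer has $p_b\le k$ or $p_a\le0$, and earns at most $l/2$. After any other offer, $M$ waits. If $1-p_b\le\delta l$, so does $H$, and $MH(1)$ follows. Otherwise $H$ buys and phase $M$ follows. Profit is then at most $(l/2)(1-\delta l)+\delta l^2/2=l/2$.

\textbf{Phase $LMH(\lambda)$.} Offers with $p_b\le l$ or $p_a\le0$ clear and earn at most $l$. For the other offers, put
\[
\alpha_L=\max\{0,\ 1-2p_a/l\},\qquad \alpha_H=(1-p_b)/k .
\]

\emph{Case 1: $\alpha_L+\alpha_H\le\delta$.} All types wait and $LMH(\alpha_H/\delta)$ follows. Waiting is worth $1-p_b$ to $H$, $(\delta-\alpha_H)l/2\ge\alpha_Ll/2$ to $L$, and $\alpha_H(k-l)\ge k-p_b$ to $M$. So it is optimal for all three. Profit is $\delta l$.

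\emph{Case 2: $\alpha_L+\alpha_H>\delta$ and $p_a>l/2$.} Here $\alpha_H>\delta$. Type $H$ buys and $L$ waits. If $k-p_b\ge\delta(k-l)$, then $M$ buys and phase $L$ follows. Otherwise $M$ waits and phase $LM$ follows. The next offer is $(1,l)$ either way, so these responses are optimal. Profit is at most $\delta l+(1-\delta)\max\{(f_M+f_H)k,\ f_H\}=l$.

\emph{Case 3: $\alpha_L+\alpha_H>\delta$ and $p_a\le l/2$.} Type $L$ buys $a$. With $\phi=f_L/k<1$, she contributes at most
\[
T=\tfrac l2\,[\phi(1-p_b)+1-\delta].
\]
\begin{itemize}
\item If $1-p_b\le\delta l$, then $M$ waits, $H$ buys with probability one half, and $MH(\lambda')$ follows with $\lambda'=(1-p_b)/(\delta l)$. Type $H$ is indifferent. Type $L$ prefers to buy, since $\delta(1-\lambda')\le\delta-\alpha_H<\alpha_L$. Profit is at most $T+lp_b/2+\delta l/2\le l$.
\item If $\delta l<1-p_b<l$, then $H$ buys, $M$ waits, and phase $M$ follows. Profit is at most $\frac l2(\phi l+1-\delta)+l(1-\delta l)+\delta l^2/2$. At $\delta=1$ this equals $l-(1-\phi)l^2/2<l$.
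\item If $p_b\le k$, the offer clears and earns at most $T+(f_M+f_H)p_b$, which is affine in $p_b$. At $\delta=1$ it equals $l-f_Ll/2<l$ for $p_b=l$, and $l-(1-\phi)l^2/2<l$ for $p_b=k$.
\end{itemize}
Hence, for $\delta$ close to one, no offer earns more than $l$. Beliefs follow Bayes' rule whenever waiting has positive probability, and no player has a profitable one-shot deviation. The strategies form a PBE. \qed

\end{document}
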